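\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{Near-optimal real-time coordination of competitive mobility-on-demand systems from queue measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies vehicle sharing companies which compete on a common network of stations. The companies must hold the user queues at prescribed lengths, keep their fleets balanced, and follow the equilibrium of a game that moves with unknown arrival rates. We present an algorithm in which each station posts a price computed from its own queue and each company takes one projected gradient step per sampling period. If the arrival rates vary at speed at most $\delta_c$ and the period is $h$, then the equilibrium error is $O(\delta_ch\log\frac{1}{\delta_ch})$ and the regulation error is $O(\delta_ch^2\log\frac{1}{\delta_ch})$, even when the equilibrium prices jump. Both bounds are optimal up to the logarithm, whereas standard constant-step primal-dual schemes can have an equilibrium error of order at least $(\delta_ch)^{2/3}$. With decreasing periods, both errors vanish for every $\delta_c$. This attains an objective which Zhu and Frazzoli met approximately and for slow variations.
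\end{abstract}

\section{Introduction}

In a mobility-on-demand (MoD) system, users take a shared vehicle at one station and leave it at another. Demand is uneven in space and time, so empty vehicles have to be moved continually~\cite{Pavone}. When several companies serve the same stations, they must also divide the users among themselves without disclosing their costs.

Zhu and Frazzoli~\cite{ZF} formulated this task as a real-time game. Their objective is to track the instantaneous Nash equilibrium, regulate the user queues and balance the vehicles. Their main result~\cite[Theorem~IV.1]{ZF} concerns a game regularized with a parameter $\epsilon$, and it bounds the regulation error by a quantity of order $\sqrt\epsilon$. It requires a small-gain condition, which restricts the speed of the system state more severely as $\epsilon$ decreases. The algorithm relies on an operator who uses the arrival rates, their derivatives and the Hessians of all the companies. In this paper, we remove the regularization, the small-gain condition and the operator, and we determine the best possible errors up to a logarithmic factor.

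\emph{Literature review.} Online primal-dual methods for moving constraints are analyzed in~\cite{Bernstein,Bianchin,Tang,Vaquero}. With inequality constraints, their tracking bounds refer to a regularized solution, or they involve the speed of a primal-dual solution curve. The framework of~\cite{Belgioioso} covers sampled equilibrium seeking in closed loop. It assumes strong regularity, which for games is obtained from linear independence of the active constraints. In MoD systems, this condition fails and the multipliers are discontinuous already for two stations; see Example~\ref{ex}. Exact tracking is achieved in continuous time in~\cite{Fazlyab} by a vanishing barrier, and in~\cite{Xu} by switched feedforward laws for scalar decisions with one coupling constraint. Both methods use Hessians and time derivatives of the data.

Our work also draws on static optimization. The price update is an inexact method of multipliers~\cite{Rockafellar}, and halving the price error from phase to phase is the principle of cost scaling~\cite{GT}. The closest first-order method known to us is that of~\cite{Cole}. It solves a fixed linear program at a rate governed by the constraint matrix, through centralized cost shifts and variable fixing. Our sensitivity estimates follow~\cite{Hoffman,Yen,Cook}, and grouping slacks by gaps in their magnitudes is also used in~\cite{VY}. Computing prices from queue measurements is classical in congestion control~\cite{REM}.

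\emph{Contributions.} We propose an algorithm in which the price gain is repeatedly swept from a large value down to a constant, while the step size of the players moves in the opposite direction. Stations measure only their own queues, and the posted prices are the only messages. We prove that the equilibrium and regulation errors are within one logarithmic factor of $\delta_ch$ and $\delta_ch^2$, respectively, and that no sampled algorithm can improve on these two orders. To our knowledge, this is the first nearly linear tracking bound for a decentralized first-order method whose multipliers may jump. We also show that standard constant-step schemes cannot attain it. As a corollary, the objective of~\cite{ZF} is achieved exactly, under weaker assumptions and for arbitrarily large $\delta_c$. The constants of the analysis are listed in the Appendix.

\section{Problem formulation}\label{sec:formulation}

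We recall the model of~\cite{ZF} and allow slightly more general costs. Table~\ref{ta:basic} collects the main symbols. All norms are Euclidean. For a closed convex set $Y$, we write $\mathbb{P}_Y$ for the projection onto $Y$ and $\NN_Y(y)$ for the normal cone at $y$.

\begin{table}[ht]
\caption{Basic notations}\label{ta:basic}
\centering
\begin{tabular}{|c|l|}
\hline
$c_\kappa$, $Q_\kappa$ & arrival rate and queue length at station $\kappa$\\\hline
$v^{[i]}_\kappa$ & vehicles of player $i$ at station $\kappa$\\\hline
$z^{[i]}=(\beta^{[i]},\alpha^{[i]})$ & delivery and transfer rates of player $i$\\\hline
$Ez$ & vector of total delivery rates\\\hline
$X$, $\UU$ & balanced decisions, and the capacity set $EX$\\\hline
$z^*(\zeta)$, $\Pi(\zeta)$ & equilibrium and its prices for demand $\zeta$\\\hline
\end{tabular}
\end{table}

\subsection{Model}

\subsubsection{The user queueing network}
Let $\mathbb{S}$ be a set of $n$ stations and $V=\{1,\dots,N\}$ the set of players. Users arrive at station $\kappa$ at rate $c_\kappa(t)$, and a fixed fraction $a_{\kappa\kappa'}$ of them travel to the neighboring station $\kappa'$. Player $i$ serves station $\kappa$ at rate $\beta^{[i]}_\kappa$ and sends empty vehicles from $\kappa$ to $\kappa'$ at rate $\alpha^{[i]}_{\kappa\kappa'}$. Stack all these rates in $z=(z^{[i]})_{i\in V}\in\real^m$. Put $E_iz^{[i]}\triangleq\beta^{[i]}$ and $Ez\triangleq\sum_i\beta^{[i]}$, so that $\|E\|=\sqrt N$. While the queues are positive,
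\begin{equation}\dot Q(t)=c(t)-Ez(t).\label{eq:Q}\end{equation}
We have $Q(0)>0$, and the desired queue length is $\bar Q>0$. The arrivals may depend on the queues, since all our arguments apply to the realized signal $c(\cdot)$.

\subsubsection{The vehicle queueing network}
The vehicle stocks start from $v^{[i]}(0)>0$. While positive, they obey $\dot v^{[i]}=B_iz^{[i]}$, where
\[(B_iz^{[i]})_\kappa\triangleq-\beta^{[i]}_\kappa+\sum_{\kappa'}\big(a_{\kappa'\kappa}\beta^{[i]}_{\kappa'}-\alpha^{[i]}_{\kappa\kappa'}+\alpha^{[i]}_{\kappa'\kappa}\big)\]
and the sum runs over the neighbors of $\kappa$. The decision $z^{[i]}$ lies in the box $Z_i$ given by $\beta^{[i]}_\kappa\in[a,\beta^{[i]}_{\max}-a]$ and $\alpha^{[i]}_{\kappa\kappa'}\in[a,\alpha^{[i]}_{\max}-a]$, with $a>0$. The balanced decisions form the polytope $X_i\triangleq Z_i\cap\ker B_i$. With $Z\triangleq\prod_iZ_i$ and $B\triangleq\operatorname{diag}(B_i)$, we set
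\[X\triangleq\textstyle\prod_iX_i=Z\cap\ker B,\qquad \UU\triangleq EX.\]

\subsubsection{The player network}
Given a demand $\zeta\in\UU$, player $i$ minimizes a cost $f_i(z)$ over $z^{[i]}\in X_i$, subject to the shared constraint $Ez=\zeta$. In~\cite{ZF},
\begin{equation}f_i=\sum_{(\kappa,\kappa')}\mathcal{C}_i(\alpha^{[i]}_{\kappa\kappa'})-\sum_\kappa\mathcal{B}_i(\beta^{[i]}_\kappa),\label{eq:cost}\end{equation}
where the smooth functions $\mathcal{C}_i$ and $-\mathcal{B}_i$ are strongly convex. Let $F_i\triangleq\nabla_{z^{[i]}}f_i$ and $F\triangleq(F_i)_{i\in V}$.

\begin{definition}
The variational equilibrium $z^*(\zeta)$ is the point $z\in X$ with $Ez=\zeta$ such that $\langle F(z),y-z\rangle\ge0$ for all $y\in X$ with $Ey=\zeta$. Its set of prices is
\[\Pi(\zeta)\triangleq\{p\in\real^n\mid E^Tp\in F(z^*(\zeta))+\NN_X(z^*(\zeta))\}.\]
\end{definition}

Under Assumption~\ref{as1} below, $z^*(\zeta)$ exists, is unique and is a Nash equilibrium~\cite{FK}. It is the equilibrium at which all players face the same prices. The set $\Pi(\zeta)$ is a nonempty polyhedron because the constraints are polyhedral.

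\subsection{Our objective}

In~\cite{ZF}, the demand is generated by a queue controller $U(\xi)\in\UU$ with $\xi=(Q,c)$. We only use that this controller satisfies, for some constant $L_U$,
\begin{equation}\|U(\xi)-c\|\le L_U\|Q-\bar Q\|.\label{eq:U}\end{equation}
Let $\mathbb{X}_{\rm C}(\xi)$ be the set of Nash equilibria for the demand $U(\xi)$. The objective posed in~\cite{ZF} is
\begin{equation}
\begin{gathered}
\dist(z(t),\mathbb{X}_{\rm C}(\xi(t)))\to0,\qquad Q(t)\to\bar Q,\\
v^{[i]}(t)=v^{[i]}(0)\quad\text{for all } t\ge0,\ i\in V.
\end{gathered}\label{eq:obj}
\end{equation}
We seek to achieve~\eqref{eq:obj}, and also to make the \emph{equilibrium error} $\|z(t)-z^*(c(t))\|$ and the \emph{regulation error} $\|Q(t)-\bar Q\|$ as small as a given sampling period permits.

\subsection{Assumptions}

\begin{assumption}\label{as1}
The map $F$ is $M$-Lipschitz and $\rho$-strongly monotone on $Z$, with $\rho>0$.
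\end{assumption}

\begin{assumption}\label{as2}
Each $c_\kappa$ is $\delta_c$-Lipschitz in time.
\end{assumption}

\begin{assumption}\label{as3}
There is $s>0$ such that $c(t)+[-s,s]^n\subseteq\UU$ for all $t\ge0$.
\end{assumption}

The costs~\eqref{eq:cost} satisfy Assumption~\ref{as1}, which also admits coupled costs. Assumption~\ref{as2} is that of~\cite{ZF}. The other two assumptions of~\cite{ZF} give $\UU=[Na,\beta_{\max}-Na]^n$ with $\beta_{\max}=\sum_i\beta^{[i]}_{\max}$, and they confine each $c_\kappa$ to an interval $[c_{\min},c_{\max}]$ in the interior of $[Na,\beta_{\max}-Na]$. So they imply Assumption~\ref{as3}.

\section{Preliminaries}\label{sec:preliminaries}

We first show that the equilibrium prices can be discontinuous. We then derive three estimates which hold nonetheless, uniformly in the demand.

\subsection{Discontinuity of the prices}

\begin{example}\label{ex}
Take $n=N=2$, $a_{12}=a_{21}=1$, $a=1$, $\beta^{[i]}_{\max}=10$ and $\alpha^{[i]}_{\max}=20$. In~\eqref{eq:cost}, let
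\[\mathcal{B}_i(\beta)=20\beta-\tfrac i2\beta^2,\qquad\mathcal{C}_i(\alpha)=\alpha+\tfrac i2(\alpha-1)^2.\]
Order the variables of a player as $(\beta_1,\beta_2,\alpha_{12},\alpha_{21})$. Balance means $\alpha_{21}-\alpha_{12}=\beta_1-\beta_2$. For $c\in[5,7]^2$, put $y=c_1-c_2$ and $y^\pm=\max\{\pm y,0\}$. The equilibrium is
\[z^{*[i]}(c)=(0,0,1,1)+\tfrac{2}{3i}(c_1,c_2,y^-,y^+).\]
Indeed, at this point both players have the gradient
\[F_i=(-20,-20,1,1)+\tfrac23(c_1,c_2,y^-,y^+),\]
and the price condition holds with
\[p=\tfrac23c-(20,20)+(\sign(y)+\tfrac23y)(1,-1).\]
This price is unique for $y\ne0$. Hence $p_1-p_2$ jumps by $4$ whenever the direction of rebalancing reverses.
\end{example}

\subsection{Sensitivity analysis}

Let $A$ be the matrix obtained by stacking $E$ on $B$. We use $\NN_X(z)=\NN_Z(z)+\operatorname{range}B^T$. For $z\in X$ and $p\in\real^n$, define the residual
\[\varrho(z,p)\triangleq\dist\big(E^Tp,\,F(z)+\NN_X(z)\big).\]
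If $\varrho(z,p)=0$, then $z=z^*(Ez)$ and $p\in\Pi(Ez)$. Since $F+\NN_X$ is monotone, we also have
\begin{equation}\langle p-p',\zeta-\zeta'\rangle\ge0\quad\text{for }p\in\Pi(\zeta),\ p'\in\Pi(\zeta').\label{eq:mono}\end{equation}

The first lemma is essentially due to Yen~\cite{Yen}. We include a short proof of the global form needed here.

\begin{lemma}\label{lem:H}
There is $H\ge1$ such that $\|z^*(\zeta)-z^*(\zeta')\|\le H\|\zeta-\zeta'\|$ for all $\zeta,\zeta'\in\UU$.
\end{lemma}

\begin{proof}
Let $z=z^*(\zeta)$, $z'=z^*(\zeta')$ and $u=z'-z$. Consider the system
\[Ay=Au,\qquad\min\{0,u_j\}\le y_j\le\max\{0,u_j\}\ \ \forall j.\]
It is solved by $u$, and $y=0$ violates only $Ey=\zeta'-\zeta$. By Hoffman's bound (Lemma~\ref{lem:hoff}), it has a solution with $\|y\|\le H_0\|\zeta'-\zeta\|$, where $H_0$ depends only on $A$. The point $z'-y$ is feasible for $\zeta$, and $z+y$ is feasible for $\zeta'$. Adding the two variational inequalities gives $\langle F(z')-F(z),y-u\rangle\ge0$. Hence $\rho\|u\|^2\le M\|u\|\|y\|$.
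\end{proof}

The next lemma compares a price with the prices of the demand that is \emph{actually served}.

\begin{lemma}\label{lem:K}
There is $K\ge1$ such that
\[\dist(p,\Pi(Ez))\le K\varrho(z,p)\quad\text{for all }z\in X,\ p\in\real^n.\]
In particular, $\dist(0,\Pi(\zeta))\le R\triangleq1+K\max_X\|F\|$ for all $\zeta\in\UU$.
\end{lemma}

\begin{proof}
Let $z'=z^*(Ez)$ and $u=z-z'$, so that $Au=0$. There are vectors $y=(p,\lambda)$, $y'$ and $o$, with $\|o\|=\varrho(z,p)$, such that
\begin{align*}
\nu&\triangleq A^Ty+o-F(z)\in\NN_Z(z),\\
\nu'&\triangleq A^Ty'-F(z')\in\NN_Z(z').
\end{align*}
Put $o'=o+F(z')-F(z)$, so that $\nu-\nu'=A^T(y-y')+o'$. Then $0\le\langle\nu-\nu',u\rangle\le\|o\|\|u\|-\rho\|u\|^2$. This yields $\|u\|\le\|o\|/\rho$ and $\|o'\|\le(1+M/\rho)\|o\|$.

For each sign pattern in $\{-,0,+\}^m$ that occurs in $\ker A$, fix a vector of $\ker A$ with that pattern whose nonzero entries have modulus at least one. Let $K_0$ bound the norms of these finitely many vectors, and let $\tilde u$ be the one with the pattern of $u$. Since $Z$ is a box, $\nu_ju_j\ge0\ge\nu'_ju_j$ for every $j$. Therefore
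\[\sum_{j:\,u_j\ne0}|\nu_j|\le\langle\nu-\nu',\tilde u\rangle=\langle o',\tilde u\rangle\le K_0\|o'\|.\]
Setting these entries of $\nu$ to zero produces an element of $\NN_Z(z')$. So $A^Ty-F(z')=\nu-o'$ lies within $(K_0+1)\|o'\|$ of $\NN_Z(z')$.

The condition $A^Ty''-F(z')\in\NN_Z(z')$ is a linear system in $y''$ which is solved by $y'$. Its matrix is one of finitely many, and the first $n$ entries of any solution form a price in $\Pi(Ez)$. Lemma~\ref{lem:hoff}, applied at $y$, gives the first assertion. For the second, take $z=z^*(\zeta)$ and $p=0$.
\end{proof}

\subsection{A common price set for nearby demands}

The following lemma replaces continuity of the prices. At a suitable scale, all prices of all demands near $\zeta$ are close to the price set of a single demand $\zeta^\circ$.

\begin{lemma}\label{lem:gap}
There are $\epsilon_0>0$, $\Gamma\ge1$ and $K'>0$ with the following property. For all $\zeta\in\UU$ and $\epsilon\in(0,\epsilon_0]$, there exist $r\in[\epsilon,\Gamma\epsilon]$ and $\zeta^\circ\in\UU$ such that $\|\zeta^\circ-\zeta\|\le r$ and
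\[\dist(p,\Pi(\zeta^\circ))\le K'r\]
whenever $\zeta'\in\UU$, $\|\zeta'-\zeta\|\le4r$ and $p\in\Pi(\zeta')$.
\end{lemma}

\begin{proof}
Let $\phi_1,\dots,\phi_{2m}$ be the slacks of the inequalities defining $Z$. For an index set $I$, let $X_I$ be the set of points of $X$ at which $\phi_j=0$ for all $j\in I$. By compactness, there is $\epsilon_1>0$ such that $X_I\ne\emptyset$ whenever some $y\in X$ has $\phi_j(y)\le\epsilon_1$ for all $j\in I$. By Lemma~\ref{lem:hoff}, there is $\lambda\ge1$ such that
\[\sqrt N\dist(y,X_I)\le\lambda\max_{j\in I}\phi_j(y)\]
for all $y\in X$ and all nonempty $X_I$, an empty maximum being zero. Set $\Gamma=(4H\lambda)^{2m}$ and $\epsilon_0=\epsilon_1/\Gamma$.

Let $z=z^*(\zeta)$. The $2m+1$ intervals $(r/\lambda,4Hr]$, with $r=\epsilon(4H\lambda)^k$ and $k=0,\dots,2m$, are disjoint. So one of them contains none of the numbers $\phi_j(z)$. Fix this $r$, and let $I=\{j\mid\phi_j(z)\le r/\lambda\}$. Then there is $z^\circ\in X_I$ with $\|z^\circ-z\|\le r/\sqrt N$. The demand $\zeta^\circ=Ez^\circ$ is within $r$ of $\zeta$.

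Now let $\|\zeta'-\zeta\|\le4r$ and $z'=z^*(\zeta')$. By Lemma~\ref{lem:H}, $\|z'-z\|\le4Hr$. If $\phi_j(z')=0$, then $\phi_j(z)\le4Hr$, and so $j\in I$ by the choice of $r$. Hence $\NN_X(z')\subseteq\NN_X(z^\circ)$. For $p\in\Pi(\zeta')$, it follows that
\[\varrho(z^\circ,p)\le M\|z'-z^\circ\|\le M(4H+1)r.\]
Lemma~\ref{lem:K} gives the result with $K'=KM(4H+1)$.
\end{proof}

\section{Real-time game theoretic coordination}\label{sec:main}

We state the algorithm, analyze the closed loop, and then prove lower bounds.

\subsection{Algorithm statement}

The basic unit is a \emph{block} of $T\ge2$ sampling periods, each of length $h$. A block is specified by a starting decision $x\in X$, a base price $q\in\real^n$, a gain $g>0$ and an offset $\theta\in\real^n$. Its aim is to serve the demand $c+\theta$.

\begin{algorithm}[htbp]
\caption{$\textsc{Block}(x,q,g,\theta)$}\label{alg:block}
\begin{algorithmic}[1]
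\STATE Set $z_0=x$.
\FOR{$k=0,\dots,T-1$}
\STATE The players implement $z_k$ for one period.
\STATE Station $\kappa$ measures the increment $\Delta Q_\kappa$ of its queue over that period and posts the price
\[p_{k,\kappa}=q_\kappa+g\,(\Delta Q_\kappa/h+\theta_\kappa).\]
\STATE Player $i$ computes
\[z^{[i]}_{k+1}=\mathbb{P}_{X_i}\Big[z^{[i]}_k-\tfrac{1}{2Ng}\big(F_i(z_k)-E_i^Tp_k\big)\Big].\]
\ENDFOR
\STATE The outputs are $z_{T-1}$ and $p_{T-1}$.
\end{algorithmic}
\end{algorithm}

Blocks are grouped into \emph{cycles} $\ell=0,1,\dots$. Cycle $\ell$ starts at time $t_\ell$, has sampling period $h_\ell$, and consists of $2J_\ell$ blocks, where $J_\ell\ge1$ is an integer. We allow any schedule with
\begin{equation}
\begin{gathered}
h_\ell/2\le h_{\ell+1}\le h_\ell,\qquad\textstyle\sum_\ell h_\ell=\infty,\\
J_\ell\le J_{\ell+1}\le J_\ell+1.
\end{gathered}\label{eq:sched}
\end{equation}
In particular, constant schedules are allowed. In Algorithm~\ref{alg:main}, $\sat_s$ clips each coordinate to $[-s,s]$.

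\begin{algorithm}[htbp]
\caption{Coordinator with swept gains}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A base gain $\sigma>0$ and a decision $x_0\in X$.
\FOR{$\ell=0,1,\dots$}
\STATE Set $h=h_\ell$, $J=J_\ell$ and $q=0$.
\FOR{$j=J,J-1,\dots,1$}
\STATE \emph{Probe:} run $\textsc{Block}(x_\ell,q,2^j\sigma,0)$ and replace $q$ by its output price. If $j=1$, store its output decision as $x_{\ell+1}$.
\STATE \emph{Repair:} set $\theta=\sat_s((Q-\bar Q)/(Th))$, using the current $Q$, and run $\textsc{Block}(x_\ell,0,2^J\sigma,\theta)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A large gain lets the price travel far, but it forces the players to take short steps. Long steps are safe only when the price is already accurate. Each probe halves a bound on the price error, which permits the step size to be doubled. The last probe then improves the decision by a constant factor. The repairs remove the queue error left by the probes. Apart from common parameters and a clock, station $\kappa$ needs only $Q_\kappa$ and $\bar Q_\kappa$, and player $i$ needs only $X_i$, its own marginal costs and the prices.

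\subsection{The closed-loop system and its performance analysis}

Define the accuracy of cycle $\ell$ by
\[w_\ell\triangleq\delta_cJ_\ell h_\ell+2^{-J_\ell}.\]
By~\eqref{eq:sched}, $w_\ell/2\le w_{\ell+1}\le2w_\ell$. Our main result is the following.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1}--\ref{as3} hold. There is $\sigma_0>0$ such that, for every $\sigma\ge\sigma_0$ and every sufficiently large $T$, there are $\bar w,C>0$ with the following property. If the schedule satisfies~\eqref{eq:sched} and
\begin{equation}\sup_\ell w_\ell\le\bar w,\qquad sTh_0<\min_\kappa\min\{Q_\kappa(0),\bar Q_\kappa\},\label{eq:small}\end{equation}
then Algorithm~\ref{alg:main}, started from any $x_0\in X$, achieves:
\begin{enumerate}
\item[(P1)] $z(t)\in X$, $Q(t)>0$ and $v^{[i]}(t)=v^{[i]}(0)$ for all $t\ge0$ and $i\in V$.
\item[(P2)] For all sufficiently large $\ell$ and all $t\in[t_\ell,t_{\ell+1})$,
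\[\|z(t)-z^*(c(t))\|\le Cw_\ell,\quad\|Q(t)-\bar Q\|\le Ch_\ell w_\ell.\]
\end{enumerate}
The constants $\sigma_0,\bar w,C$ and the threshold on $T$ are independent of $\delta_c$, the arrival trajectory, the schedule and the initial state.
\end{theorem}

In the two corollaries, $\sigma$ and $T$ are fixed as in the theorem.

\begin{corollary}\label{cor:fixed}
Let $h_\ell=h$ and $J_\ell=J=\lceil\log_2\frac1{\delta_ch}\rceil$, with $\delta_c>0$. For all sufficiently small $h$, (P1) holds and
\begin{align*}
\limsup_{t\to\infty}\|z(t)-z^*(c(t))\|&\le C(J+1)\,\delta_ch,\\
\limsup_{t\to\infty}\|Q(t)-\bar Q\|&\le C(J+1)\,\delta_ch^2.
\end{align*}
\end{corollary}

\begin{proof}
We have $w_\ell\le(J+1)\delta_ch$, which tends to zero with $h$. So~\eqref{eq:small} holds for small $h$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $h_\ell=h_0/(\ell+1)$ and $J_\ell=J_0+\lceil\log_2(\ell+1)\rceil$. For every $\delta_c$, one can choose $J_0$ and $h_0$ so that the objective~\eqref{eq:obj} is achieved. Moreover, $\|z(t)-z^*(U(\xi(t)))\|\to0$.
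\end{corollary}

\begin{proof}
The schedule satisfies~\eqref{eq:sched}, and $w_\ell\le\delta_cJ_0h_0+2^{-J_0}$. So~\eqref{eq:small} holds if $J_0$ is large and then $h_0$ is small. Since $w_\ell\to0$, both errors in (P2) vanish. Finally, Lemma~\ref{lem:H} and~\eqref{eq:U} give $\|z^*(U(\xi))-z^*(c)\|\le HL_U\|Q-\bar Q\|$, and $z^*(U(\xi))\in\mathbb{X}_{\rm C}(\xi)$.
\end{proof}

\begin{remark}
The constants come from Hoffman's bound and are not optimized. In particular, $\Gamma$ is exponential in $m$, and so are the values of $T$ and $C$ given by our proof. The theorem therefore describes the dependence on $\delta_c$ and $h$ for a fixed system.
\end{remark}

We analyze the closed loop with~\eqref{eq:Q} imposed for all $t$. Claim~3 below shows that the resulting queues stay positive, so the dynamics of an empty queue are never invoked. We begin with a single block. Put $C_1\triangleq40NKH$.

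\begin{lemma}\label{lem:block}
Consider $\textsc{Block}(x,q,g,\theta)$ with $g\ge M^2/(N\rho)$. Let $\zeta,\zeta^\circ\in\UU$ and $r,\omega\ge0$ satisfy
\[\|\zeta^\circ-\zeta\|\le r,\qquad\dist(q,\Pi(\zeta^\circ))\le gr,\]
and suppose that $\|c(t)+\theta-\zeta\|\le\omega$ throughout the block. Put $d=\|x-z^*(\zeta)\|$ and $\chi=C_1\big((d+r)/\sqrt T+T\omega\big)$. Then:
\begin{enumerate}
\item[(B1)] $\|z_k-z^*(\zeta)\|\le(1-\frac{\rho}{2Ng})^{k/2}d+6Hr+T\omega$ for $0\le k<T$.
\item[(B2)] $\frac1T\sum_{k=0}^{T-1}\|Ez_k-\zeta\|\le3r+\chi$.
\item[(B3)] There is $\zeta'\in\UU$ with $\|\zeta'-\zeta\|\le3r+\chi$ and $\dist(p_{T-1},\Pi(\zeta'))\le g\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=1/(2Ng)$. For $u\in X$, define
\begin{gather*}
p(u)=q+g(\zeta-Eu),\qquad\Psi(u)=F(u)-E^Tp(u),\\
S(u)=u-\gamma\Psi(u),\qquad\psi(u)=K\varrho(u,p(u))/g.
\end{gather*}

\emph{Step 1: the served demand.} We show that every $u\in X$ satisfies
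\begin{equation}
\begin{gathered}
\dist(p(u),\Pi(Eu))\le g\psi(u),\\
\|Eu-\zeta\|\le3r+2\psi(u).
\end{gathered}\label{eq:served}
\end{equation}
The first bound is Lemma~\ref{lem:K}. Let $p'$ be the point of $\Pi(Eu)$ nearest to $p(u)$, and $q'$ the point of $\Pi(\zeta^\circ)$ nearest to $q$. Then $p'-q'=g(\tilde\zeta-Eu)$ for some $\tilde\zeta$ with $\|\tilde\zeta-\zeta\|\le r+\psi(u)$. By~\eqref{eq:mono}, $\langle\tilde\zeta-Eu,Eu-\zeta^\circ\rangle\ge0$, and so $\|\tilde\zeta-Eu\|\le\|\tilde\zeta-\zeta^\circ\|$. Hence $\|Eu-\zeta\|\le2\|\tilde\zeta-\zeta\|+r$, which is the second bound.

\emph{Step 2: the iteration with frozen demand.} For $u,u'\in X$, write $D=\Psi(u)-\Psi(u')$. Since $M^2\le Ng\rho$,
\begin{align*}
\|D\|^2&\le2M^2\|u-u'\|^2+2Ng^2\|E(u-u')\|^2\\
&\le\gamma^{-1}\langle D,u-u'\rangle.
\end{align*}
Together with strong monotonicity, this gives
\begin{multline}\|S(u)-S(u')\|^2\le\|u-u'\|^2\\-\max\{\gamma\rho\|u-u'\|^2,\gamma^2\|D\|^2\}.\label{eq:S}\end{multline}
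So $\mathbb{P}_X\circ S$ is a contraction of $X$ with factor $(1-\gamma\rho)^{1/2}$. Its fixed point $\hat z$ has $\psi(\hat z)=0$, and thus $\hat z=z^*(E\hat z)$. By~\eqref{eq:served} and Lemma~\ref{lem:H},
\begin{equation}\|\hat z-z^*(\zeta)\|\le3Hr,\quad\hat d\triangleq\|x-\hat z\|\le d+3Hr.\label{eq:hat}\end{equation}

Let $\bar z_0=x$ and $\bar z_{k+1}=\mathbb{P}_X[S(\bar z_k)]$. By~\eqref{eq:S} and the firm nonexpansiveness of $\mathbb{P}_X$, we have
\[\|\bar z_{k+1}-\hat z\|^2\le\|\bar z_k-\hat z\|^2-\|D_1\|^2-\|D_2\|^2,\]
where $D_1=\gamma(\Psi(\bar z_k)-\Psi(\hat z))$ and $D_2=S(\bar z_k)-\bar z_{k+1}-S(\hat z)+\hat z$. Since $D_1+D_2=\bar z_k-\bar z_{k+1}$, the squared step lengths sum to at most $2\hat d^2$. The step lengths are nonincreasing, so $\|\bar z_k-\bar z_{k-1}\|\le\hat d\sqrt{2/k}$ for $k\ge1$. The characterization of the projection gives
\[\gamma^{-1}(S(\bar z_{k-1})-S(\bar z_k))\in\Psi(\bar z_k)+\NN_X(\bar z_k).\]
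As $S$ is nonexpansive and $\hat d\le3H(d+r)$, we obtain
\begin{equation}\psi(\bar z_k)\le\frac{3NK\hat d}{\sqrt k}\le\frac{9NKH(d+r)}{\sqrt k},\quad k\ge1.\label{eq:psi}\end{equation}

\emph{Step 3: the moving demand.} By~\eqref{eq:Q}, $p_k=p(z_k)+go_k$, where $o_k$ is the mean of $c+\theta-\zeta$ over period $k$. Thus $\|o_k\|\le\omega$ and $z_{k+1}=\mathbb{P}_X[S(z_k)+E^To_k/(2N)]$. By induction, $\|z_k-\bar z_k\|\le k\omega/(2\sqrt N)$. For $k<T$, it follows that
\begin{equation}\sqrt N\|z_k-\bar z_k\|\le T\omega,\quad\|p_k-p(\bar z_k)\|\le gT\omega.\label{eq:pert}\end{equation}

Now (B1) follows from the contraction property, \eqref{eq:hat} and~\eqref{eq:pert}. For (B2), use $\|Ez_0-\zeta\|\le\sqrt Nd$. For $k\ge1$, use~\eqref{eq:served}, \eqref{eq:psi} and~\eqref{eq:pert}, together with $\sum_{k=1}^{T-1}k^{-1/2}\le2\sqrt T$. The same three estimates give (B3) with $\zeta'=E\bar z_{T-1}$, since $T-1\ge T/2$.
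\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm}.}
Let $\bar d$ be the diameter of $X$ and $\sigma_0=\max\{M^2/(N\rho),2K'\}$. Given $\sigma\ge\sigma_0$, take $T$ so large that $\eta\triangleq8C_1\Gamma/\sqrt T$ satisfies
\begin{equation}
\begin{gathered}
\eta\le\frac1{48H},\qquad\eta\bar d\le\min\Big\{\frac{\epsilon_0}2,\frac s{32}\Big\},\\
\Big(1-\frac\rho{4N\sigma}\Big)^{(T-1)/2}\le\frac18.
\end{gathered}\label{eq:T}
\end{equation}
Below, $C$ denotes constants that depend only on $X,F,s,\sigma$ and $T$. The number $\bar w$ is chosen small in terms of finitely many of them.

Put $d_\ell=\|x_\ell-z^*(c(t_\ell))\|\le\bar d$. Throughout cycle $\ell$,
\[\|c(t)-c(t_\ell)\|\le\omega\triangleq2\sqrt n\,T\delta_cJ_\ell h_\ell\le Cw_\ell.\]
The \emph{mismatch} $\mu$ of a block with offset $\theta$ is the time average of $\|c(t)+\theta-Ez(t)\|$ over that block. We proceed through four claims.

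\textbf{Claim 1:} Every probe of cycle $\ell$ satisfies
\begin{align*}
\|z(t)-z^*(c(t))\|&\le2d_\ell+Cw_\ell,\\
\mu&\le\min\{s/4,\ 4\eta d_\ell+Cw_\ell\}.
\end{align*}
Moreover, $d_\ell\le Cw_\ell$ for all large $\ell$.

\begin{proof}
Let $\zeta=c(t_\ell)$, $J=J_\ell$, $g_j=2^j\sigma$ and
\[\epsilon=8C_1\big(d_\ell/\sqrt T+T\omega\big)+R/g_J.\]
Then $\Gamma\epsilon\le\eta d_\ell+Cw_\ell$. By~\eqref{eq:T}, $\epsilon\le\epsilon_0$ if $\bar w$ is small. Take $r$ and $\zeta^\circ$ from Lemma~\ref{lem:gap}. They are fixed for the whole cycle, and
\begin{equation}\epsilon\le r\le\eta d_\ell+Cw_\ell.\label{eq:r}\end{equation}
Every probe starts from $x_\ell$, so the number $\chi$ of Lemma~\ref{lem:block} is the same for all of them. Since $C_1/\sqrt T\le1/8$, we have $\chi\le\epsilon/8+r/8\le r/4$.

We show by downward induction on $j$ that the base price of probe $j$ satisfies
\begin{equation}\dist(q,\Pi(\zeta^\circ))\le g_jr.\label{eq:ind}\end{equation}
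For $j=J$, this holds because $q=0$ and $R\le g_J\epsilon$. Assume it for some $j\ge1$. By (B3), the output price is within $g_jr/4$ of $\Pi(\zeta')$ for some $\zeta'$ with $\|\zeta'-\zeta\|\le4r$. By Lemma~\ref{lem:gap} and $g_j\ge4K'$, its distance to $\Pi(\zeta^\circ)$ is at most
\[g_jr/4+K'r\le g_jr/2=g_{j-1}r.\]
This proves~\eqref{eq:ind}. The same $r$ serves for all $j$, so errors do not accumulate over the probes.

Hence Lemma~\ref{lem:block} applies to every probe. By~\eqref{eq:T} and~\eqref{eq:r}, $6Hr\le d_\ell/8+Cw_\ell$. The bound on $z(t)$ follows from (B1) and Lemma~\ref{lem:H}. By (B2), $\mu\le4r+\omega\le4\eta d_\ell+Cw_\ell$, which is at most $s/4$ if $\bar w$ is small.

Finally, apply (B1) to the last probe, whose gain is $2\sigma$, with $k=T-1$. Using~\eqref{eq:T} and Lemma~\ref{lem:H}, we get
\[d_{\ell+1}\le\tfrac18d_\ell+6Hr+(T+H)\omega\le\tfrac14d_\ell+Cw_\ell.\]
Since $w_{\ell+1}\ge w_\ell/2$, this gives $d_{\ell+1}/w_{\ell+1}\le\frac12d_\ell/w_\ell+C$. So $d_\ell\le Cw_\ell$ for all large $\ell$.
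\end{proof}

\textbf{Claim 2:} Every repair of cycle $\ell$ satisfies
\begin{align*}
\|z(t)-z^*(c(t))\|&\le d_\ell+2H\|\theta\|+Cw_\ell,\\
\mu&\le\min\{s/4,\ \eta d_\ell+\eta H\|\theta\|+Cw_\ell\}.
\end{align*}

\begin{proof}
By Assumption~\ref{as3}, $\zeta=c(t_\ell)+\theta$ lies in $\UU$. Apply Lemma~\ref{lem:block} with $\zeta^\circ=\zeta$ and $r=R/(2^{J_\ell}\sigma)\le Cw_\ell$. Here $d\le\min\{\bar d,d_\ell+H\|\theta\|\}$. The first bound follows from (B1) and Lemma~\ref{lem:H}. By (B2), $\mu\le\eta d+Cw_\ell$. This gives the second bound, by~\eqref{eq:T}, if $\bar w$ is small.
\end{proof}

Number the repairs consecutively by $b=0,1,\dots$. Let repair $b$ belong to cycle $\ell(b)$, start at time $t'_b$, and have length $\tau_b=Th_{\ell(b)}$ and offset $\theta_b$. Let $\mu_b\le s/2$ be the sum of the mismatches of repair $b$ and of the probe that follows it. That probe has length $\tau_{b+1}\in[\tau_b/2,\tau_b]$. Write $e=Q-\bar Q$ and $e_b=e(t'_b)$. For $t\in[t'_b,t'_{b+1}]$, integration of~\eqref{eq:Q} gives
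\begin{equation}\big\|e(t)-e_b+\min\{t-t'_b,\tau_b\}\,\theta_b\big\|\le\tau_b\mu_b.\label{eq:e}\end{equation}

\textbf{Claim 3:} (P1) holds, and $\theta_b=e_b/\tau_b$ for all large $b$.

\begin{proof}
Fix a station $\kappa$. If $|e_{b,\kappa}|>s\tau_b$, then~\eqref{eq:e} gives $|e_{b+1,\kappa}|\le|e_{b,\kappa}|-s\tau_b/2$. Otherwise, it gives $|e_{b+1,\kappa}|\le s\tau_b/2\le s\tau_{b+1}$. Since $\sum_b\tau_b=\infty$, the second case eventually occurs, and it then persists. So the saturation is eventually inactive.

By~\eqref{eq:e} again, $e_{b+1,\kappa}\ge e_{b,\kappa}$ if $e_{b,\kappa}<-s\tau_b$, and $e_{b+1,\kappa}\ge-s\tau_0/2$ otherwise. During the very first probe, $e$ changes by at most $s\tau_0/4$. Hence $e_{b,\kappa}\ge\min\{e_\kappa(0),0\}-s\tau_0/2$ for all $b$. The number $e_{b,\kappa}-\min\{t-t'_b,\tau_b\}\theta_{b,\kappa}$ lies between $0$ and $e_{b,\kappa}$. Therefore~\eqref{eq:e} and~\eqref{eq:small} yield
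\[Q_\kappa(t)\ge\min\{Q_\kappa(0),\bar Q_\kappa\}-sTh_0>0,\quad t\ge0.\]
Every implemented decision lies in $X\subseteq\ker B$, so the vehicle stocks are constant.
\end{proof}

\textbf{Claim 4:} (P2) holds.

\begin{proof}
For large $b$, Claims 1 and 2 give $\mu_b\le\eta H\|\theta_b\|+Cw_{\ell(b)}$. By Claim 3 and~\eqref{eq:e}, $\|\theta_{b+1}\|\le(\tau_b/\tau_{b+1})\mu_b\le2\mu_b$. Thus
\[\frac{\|\theta_{b+1}\|}{w_{\ell(b+1)}}\le4\eta H\,\frac{\|\theta_b\|}{w_{\ell(b)}}+C,\]
and $4\eta H\le1/12$. So $\|\theta_b\|+\mu_b\le Cw_{\ell(b)}$ for all large $b$. The bound on the equilibrium error now follows from Claims 1 and 2. For $t\in[t'_b,t'_{b+1}]$, \eqref{eq:e} gives
\[\|e(t)\|\le\tau_b(\|\theta_b\|+\mu_b)\le Ch_{\ell(b)}w_{\ell(b)}.\]
Such a $t$ lies in cycle $\ell(b)$ or $\ell(b)+1$, and $h_\ell w_\ell\le4h_{\ell+1}w_{\ell+1}$. This proves the bound on the regulation error.
\end{proof}

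Claims 3 and 4 establish the theorem. \hfill$\blacksquare$

\subsection{Performance limits}

The first lower bound applies to every sampled algorithm, even a centralized one which knows all costs and all future arrivals. It shows that Corollary~\ref{cor:fixed} is optimal up to the factor $J+1$. It also shows that decreasing periods cannot be avoided in Corollary~\ref{cor:exact}.

\begin{proposition}\label{prop:all}
Let some $c_\kappa$ be a triangular wave with slopes $\pm\delta_c$ whose ramps last at least $2h$. If $z(t)$ is constant on each interval $[kh,(k+1)h)$, then
\begin{align*}
\limsup_{t\to\infty}\|z(t)-z^*(c(t))\|&\ge\delta_ch/(2\sqrt N),\\
\limsup_{t\to\infty}\|Q(t)-\bar Q\|&\ge\min\{\bar Q_\kappa,\ \delta_ch^2/16\}.
\end{align*}
\end{proposition}

\begin{proof}
Every ramp contains a whole period. On that period, $Ez$ is constant while $c_\kappa$ changes by $\delta_ch$. The first bound follows from $\|Ez-c\|\le\sqrt N\|z-z^*(c)\|$. If $Q_\kappa$ vanishes during the period, the regulation error is at least $\bar Q_\kappa$. Otherwise, $Q_\kappa$ is a parabola there. Its second difference at the two endpoints and the midpoint has modulus $\delta_ch^2/4$, so one of these three values is at least $\delta_ch^2/16$ away from $\bar Q_\kappa$.
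\end{proof}

The second lower bound explains why the gain is varied. Consider a scheme with a constant step $\gamma>0$:
\begin{equation}z_{k+1}=\mathbb{P}_X[z_k-\gamma(F(z_k)-E^Tp_k)],\label{eq:const}\end{equation}
where $z(t)=z_k$ on $[kh,(k+1)h)$.

\begin{proposition}\label{prop:const}
In Example~\ref{ex}, let $c_2\equiv6$, and let $c_1$ be the triangular wave between $5$ and $7$ with slopes $\pm\delta_c$. Let $\Delta\triangleq\delta_ch\le1$ and $\Lambda\ge1$. If~\eqref{eq:const} satisfies
\[\|z(t)-z^*(c(t))\|\le d,\qquad\gamma\|p_{k+1}-p_k\|\le\Lambda d\]
for all large $t$ and $k$, then $d\ge\frac1{14}(\Delta^2/\Lambda)^{1/3}$.
\end{proposition}

\begin{proof}
We may assume $d\le1/12$, and we consider only large times. Proposition~\ref{prop:all} gives $\Delta\le3d$. Both $z_k$ and $z_{k+1}$ are within $d$ of $z^*(c((k+1)h))$, and $M=2$. If $u$ and $-u$ are feasible directions of $X$ at $z_{k+1}$, then~\eqref{eq:const} implies
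\begin{equation}\langle z_{k+1}-z_k,u\rangle=\gamma\langle E^Tp_k-F(z_k),u\rangle.\label{eq:dir}\end{equation}

First take $u=((1,1,0,0),(-1,-1,0,0))$. It is admissible in~\eqref{eq:dir} because all delivery rates are interior. Since $Eu=0$ and $\langle F(z^*),u\rangle=0$, the number $\langle z_k,u\rangle$ changes by at most $4\gamma d$ per step. On the other hand, $\langle z^*,u\rangle=(c_1+c_2)/3$ changes by $2/3$ along a ramp, which takes at most $3/\Delta$ steps. Hence $2/3-4d\le12\gamma d/\Delta$, and so
\begin{equation}\gamma\ge\Delta/(36d).\label{eq:gam}\end{equation}
If $\gamma\le5d$, then $d^2\ge\Delta/180$ and the result follows. So let $\gamma>5d$.

Suppose that $y=c_1-c_2\ge2d$ at time $(k+1)h$. Then $\alpha^{[1]}_{21}>1$ at $z_{k+1}$, and $u=((1,-1,0,2),0)$ is admissible in~\eqref{eq:dir}. As $\langle F(z^*),u\rangle=2+2y$, we obtain
\[p_{k,1}-p_{k,2}\ge2-2\sqrt6\,d-2\sqrt6\,d/\gamma\ge1/2.\]
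By symmetry, $p_{k,1}-p_{k,2}\le-1/2$ if $y\le-2d$. Along a ramp, both cases occur within $4d/\Delta+2\le10d/\Delta$ steps of each other. Together with~\eqref{eq:gam}, this gives
\[1\le\sqrt2\cdot\frac{10d}{\Delta}\cdot\frac{\Lambda d}{\gamma}\le\frac{512\,\Lambda d^3}{\Delta^2},\]
which proves the result.
\end{proof}

\begin{remark}
The dual update $p_{k+1}=p_k+\varsigma(c(kh)-Ez_k)$ meets the price hypothesis with $\Lambda=\max\{1,\sqrt2\gamma\varsigma\}$. Its variants with extrapolation or Tikhonov regularization meet it with $\Lambda=O(1+\gamma\varsigma)$. The usual step-size conditions keep $\gamma\varsigma$ bounded. Under these conditions, no tuning of such schemes brings the equilibrium error below order $(\delta_ch)^{2/3}$ on Example~\ref{ex}.
\end{remark}

\section{Conclusions}

We have shown that competing MoD companies can be coordinated through local queue measurements and posted prices, at any bounded speed of the arrival rates. With decreasing sampling periods, the objective of~\cite{ZF} is achieved exactly. With a fixed period, the equilibrium and regulation errors are optimal up to one logarithmic factor. We do not know whether a first-order method with this information can avoid the logarithm, or whether the constant $\Gamma$ can be made polynomial in the size of the network.

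\section{Appendix}

\subsection{Notations}

The constants $H$ (Lemma~\ref{lem:H}), $K$ and $R$ (Lemma~\ref{lem:K}), $\epsilon_0$, $\Gamma$ and $K'$ (Lemma~\ref{lem:gap}), and $C_1=40NKH$ depend only on the polytope $X$ and on $\rho$, $M$ and $\max_X\|F\|$. The parameters are then chosen in the following order: the base gain $\sigma\ge\sigma_0$, the block length $T$ by~\eqref{eq:T}, the threshold $\bar w$, and the schedule by~\eqref{eq:sched} and~\eqref{eq:small}. The speed $\delta_c$ enters only in the last choice.

\subsection{An instrumental result}

We have used the following error bound of Hoffman~\cite{Hoffman}. An equation is treated as a pair of inequalities.

\begin{lemma}\label{lem:hoff}
For every matrix $G$, there is a constant $\theta_G$ such that
\[\dist(y,\{y'\mid Gy'\le b\})\le\theta_G\|(Gy-b)^+\|\]
for all $y$ and all $b$ for which $\{y'\mid Gy'\le b\}$ is nonempty. Here $(\cdot)^+$ is the componentwise positive part.
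\end{lemma}

\end{document}
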